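\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,geometry,natbib,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\begin{document}

\title{Gamma mixture models with more modes than components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many modes a mixture of $g$ Gamma densities can have. The question arises in composite claim severity models, where $g$ is chosen to reproduce the modes of the data. For univariate Gaussian mixtures the answer is $g$. We show that, for every $g\ge2$, a Gamma mixture can have $\lceil 3g/2\rceil$ modes. We also prove that the number of modes is at most the sum of the rounded-up shape parameters, where an integer shape need only be counted as one. The maximum is therefore of order $g$ when the dispersions are bounded away from zero, whereas the available Wronskian method gives a bound of order $g^3$. The failure of the Gaussian rule is abrupt. With shapes in $[1,2]$ the maximum equals $g$, and any enlargement of this interval, at either end, raises it to at least $3g/2-1$.
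\end{abstract}

\section{Introduction}

Claim severity distributions are often multimodal. To model such data, \cite{FTW} splice a mixture of $g$ Gamma densities with a Lomax tail, and let the means and the mixing probabilities depend on covariates. In their Section 5.4 they set information criteria aside and take the smallest $g$ for which the fitted density shows all the relevant modes. This rule raises two questions:
\begin{enumerate}
\item \textbf{Excess of modes}: Does each mode need its own component, or can $g$ Gamma densities produce more than $g$ modes?
\item \textbf{Role of the dispersions}: The dispersions are the only body parameters that all policyholders share. Which bound do they impose on the number of modes, whatever the means and weights?
\end{enumerate}

Three lines of earlier work bear on these questions.
\begin{itemize}
\item \textbf{Gaussian mixtures} on the line have at most $g$ modes, even with unequal variances. \cite{CW} prove this by scale-space arguments; see also \cite{Silverman}. The rule fails in higher dimensions, for which we refer to \cite{AEH} and to the recent results of \cite{Nguyen} and \cite{AR}.
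\item \textbf{Other univariate mixtures} are studied by \cite{Kemperman}, who characterizes the families whose mixtures have a limited number of modal intervals, and by \cite{Dosla}, who derives modality criteria for two components, including Gamma ones. Log-concavity alone does not give a linear bound: \citet[Corollary 11]{PW} obtain order $g^2$ modes from $g$ strongly log-concave analytic densities.
\item \textbf{Zero counts for sparse sums} concern the related functions $\sum_{j=1}^g c_jy^{a_j}(1+y)^{b_j}$. For nonnegative integer exponents, \cite{Avendano} proves that there are at most $2g-2$ positive zeros. This bound fails for real exponents, as does the related bound refuted by \cite{Haas}. \cite{KPT} give a Wronskian method that covers real exponents. Applied to Gamma mixtures it yields $O(g^3)$ modes, see Remark \ref{rem:wronskian}.
\end{itemize}
We are not aware of an earlier Gamma mixture with more modes than components, or of a linear upper bound that allows arbitrary real shapes in a bounded range. Our contributions are as follows.

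Firstly, we bound the number of modes by a sum of one term per component. The term is $1$ for an integer shape and $\lceil\kappa\rceil$ for any other shape $\kappa$. The integer case adapts the argument of \cite{Avendano}. The non-integer case needs a new argument with non-crossing lattice paths, which uses the positivity of the weights.

Secondly, we construct mixtures with at least $\lceil 3g/2\rceil$ modes by perturbing a Gaussian quadrature rule. All shapes can be taken arbitrarily close to $1$ or $2$. In particular, three components can have five modes, and three log-concave components can have four modes away from the origin.

Finally, we show that there are at most $g$ modes if the shapes lie in a subinterval of $[1,\infty)$ of length one, and that both endpoints of $[1,2]$ are sharp.

Section \ref{sec:model} fixes the model and the way modes are counted. Section \ref{sec:bounds} states the results and their consequences for the choice of $g$. Section \ref{sec:two} settles the case of two components, and Section \ref{sec:disc} describes what remains open. The proofs of the three theorems are in Appendix \ref{apx}.

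\section{Modeling framework}\label{sec:model}

Let $f(y;\mu,\phi)$ be the Gamma density with mean $\mu$ and dispersion $\phi$, and let $F$ be its cdf. Given covariates $\bm x$ and a threshold $\tau>0$, the mixture composite regression model has density
\begin{equation}\label{eq:composite}
h_Y(y;\bm x)=\sum_{j=1}^g\pi_j(\bm x)\frac{f(y;\mu_j(\bm x),\phi_j)}{F(\tau;\mu_j(\bm x),\phi_j)}1\{y\le\tau\}+\pi_{g+1}(\bm x)\,h_\tau(y;\bm x)1\{y>\tau\}.
\end{equation}
The weights $\pi_j(\bm x)$ are positive and sum to one, and $h_\tau$ is a Lomax density truncated to $(\tau,\infty)$. We only use that $h_\tau$ is positive, continuous and decreasing. For fixed $\bm x$, the body is the restriction to $(0,\tau]$ of
\begin{equation}\label{eq:p}
p(y)=\sum_{j=1}^g c_j\,y^{a_j}e^{-b_jy},\qquad y>0,\quad c_j>0,\quad b_j>0,\quad a_j>-1.
\end{equation}
Here $\kappa_j=a_j+1=1/\phi_j$ is the shape and $b_j=\kappa_j/\mu_j(\bm x)$ is the rate. Normalization does not affect modes, so we call every function of the form \eqref{eq:p} a Gamma mixture.

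For a real function $v$ on an interval, the \emph{number of modes} $M(v)$ is the supremum of all $r$ for which there are points
\[
y_1<t_1<y_2<\dots<t_{r-1}<y_r\qquad\text{with}\qquad v(t_l)<\min\{v(y_l),v(y_{l+1})\}\quad\text{for all }l.
\]
For a Gamma mixture this is the number of local maxima, where the origin is counted if $p$ decreases immediately to its right.

An \emph{upcrossing} of a function or sequence $w$ is a pair $s<s'$ with $w(s)<0<w(s')$. Upcrossings are \emph{successive} if $s_1<s_1'<s_2<s_2'<\cdots$. Let $U(w)$ be the supremum of the number of successive upcrossings. We use the following elementary properties.
\begin{enumerate}[font=\bfseries,label=M\arabic*.]
\item If $v$ is differentiable, then $M(v)=1+U(v')$.
\item If $v_n\to v$ pointwise, then $M(v)\le\liminf_n M(v_n)$.
\item $M$ is unchanged by an invertible affine change of the argument.
\end{enumerate}
In \textbf{M1}, the inequality $\le$ follows from the mean value theorem. Conversely, given $r-1$ successive upcrossings of $v'$, let $t_l$ minimize $v$ on $[s_l,s_l']$, let $y_{l+1}$ maximize $v$ on $[s_l',s_{l+1}]$, and put $y_1=s_1$ and $y_r=s'_{r-1}$. Property \textbf{M2} holds because $M(v)\ge r$ is witnessed by finitely many strict inequalities, and \textbf{M3} is immediate.

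\begin{remark}\label{rem:wronskian}\normalfont
Theorem 9 of \cite{KPT} implies that a sum of $g$ linearly independent analytic functions on an interval has at most $g-1+2\sum_{r=1}^gZ_r$ zeros, where $Z_r$ is the number of zeros of the Wronskian of the first $r$ functions. Apply this to the derivatives of the terms of \eqref{eq:p}, after merging proportional terms. The $r$-th Wronskian is a positive function times a nonzero polynomial of degree at most $r(r+1)/2$. Hence $p'$ has at most $g-1+g(g+1)(g+2)/3$ zeros.
\end{remark}

\section{Bounds on the number of modes}\label{sec:bounds}

This section states the main results and explains their implications. The proofs of the theorems are deferred to Appendix \ref{apx}.

\subsection{Upper bounds}

Put $\omega(\kappa)=1$ if $\kappa$ is an integer, and $\omega(\kappa)=\lceil\kappa\rceil$ otherwise.

\begin{theorem}\label{thm:upper}
Every Gamma mixture satisfies
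\[
M(p)\le\sum_{j=1}^g\omega(\kappa_j).
\]
\end{theorem}

In particular, an Erlang mixture with arbitrary rates has at most $g$ modes. The same conclusion holds when the shapes are close together and not smaller than one.

\begin{theorem}\label{thm:band}
Let $\kappa_0\ge1$ be a real number. If all shapes lie in $[\kappa_0,\kappa_0+1]$, then $M(p)\le g$.
\end{theorem}

\subsection{Lower bounds}

The bound for Erlang mixtures does not survive small changes of the shapes.

\begin{theorem}\label{thm:lower}
Let $g\ge2$ and $0<\eta<1$. Each of the following holds for some Gamma mixture $p$ with $g$ components.
\begin{enumerate}[font=\bfseries,label=(\alph*)]
\item $\kappa_1\in(1,1+\eta)$, the other shapes lie in $(2-\eta,2+\eta)$, and $p$ has at least $\lceil3g/2\rceil-1$ local maxima in $(0,\infty)$.
\item $\kappa_1\in(1-\eta,1)$, the other shapes lie in $(2-\eta,2+\eta)$, and $M(p)\ge\lceil3g/2\rceil$.
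\item $\kappa_1\in(1-\eta,1)$, $\kappa_2\in(1,1+\eta)$, the other shapes lie in $(2-\eta,2)$, and $M(p)\ge\lfloor3g/2\rfloor$.
\end{enumerate}
\end{theorem}

In part (a) every component is log-concave and vanishes at the origin, so the excess does not depend on counting a boundary mode. By \textbf{M2}, these lower bounds on $M(p)$ hold on open sets of parameters.

For a set $I$ of admissible shapes, let $M_g(I)$ be the largest number of modes of a Gamma mixture with $g$ components and shapes in $I$.

\begin{corollary}\label{cor:table}
For $g\ge2$, $0<\eta<1$, $\kappa_0\ge1$ and $K>2$, the bounds in Table \ref{tab:bounds} hold.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Admissible shapes $I$ & Lower bound on $M_g(I)$ & Upper bound on $M_g(I)$\\
\midrule
$\{1,2,3,\dots\}$ & $g$ & $g$\\
$[\kappa_0,\kappa_0+1]$ & $g$ & $g$\\
$[1-\eta,2]$ & $\lfloor3g/2\rfloor$ & $2g-1$\\
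$[1,2+\eta]$ & $\lceil3g/2\rceil-1$ & $3g$\\
$(0,K]$ & $\lceil3g/2\rceil$ & $\lceil K\rceil g$\\
\bottomrule
\end{tabular}
\caption{The largest number of modes of a mixture of $g$ Gamma densities.}
\label{tab:bounds}
\end{table}

\begin{proof}
For the first two lower bounds, fix an admissible shape $a+1>1$ and consider $\sum_{j=1}^g(y/R^j)^ae^{-y/R^j}$. As $R\to\infty$, its values at $R^j$ tend to $e^{-1}$ and its values at $R^{j+1/2}$ tend to zero. For the third upper bound, use Theorem \ref{thm:upper} if some shape is below $1$, and Theorem \ref{thm:band} otherwise. The other entries follow directly from the theorems.
\end{proof}

\subsection{Consequences for the number of components}

\begin{corollary}\label{cor:composite}
For every covariate vector $\bm x$, the density \eqref{eq:composite} satisfies
\[
M(h_Y(\cdot\,;\bm x))\le1+\sum_{j=1}^g\omega(1/\phi_j).
\]
For every $\tau>0$ and $g\ge2$, some density of this form has at least $\lceil3g/2\rceil+1$ modes.
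\end{corollary}

\begin{proof}
Suppose that $y_1<t_1<\dots<y_r$ witness $r\ge2$ modes. Since the tail is decreasing, $t_{r-1}\le\tau$. Thus $r-1\le M(p)$, and Theorem \ref{thm:upper} applies.

For the second statement, take $p$ from Theorem \ref{thm:lower}(b), with witnesses ending at $y_r$. Rescale its argument so that $y_r<\tau$ and $p(\tau)<p(y_r)$. Choose the body proportional to $p$, and take $\pi_{g+1}$ so close to one that the density jumps upwards at $\tau$. Then add the points $t_r=\tau$ and $y_{r+1}$ slightly above $\tau$.
\end{proof}

Counting modes therefore gives a valid lower bound on $g$, but the bound depends on the dispersions. A body with $r$ modes needs $g\ge r$ if it is an Erlang mixture or if all dispersions lie in $[1/2,1]$. If the dispersions are only known to be at least $\phi_0$, it needs $g\ge r/\lceil1/\phi_0\rceil$. The rule $g\ge r$ is false in general, since for $r\ge3$ already $\lceil2r/3\rceil$ components with dispersions above $1/2$ can produce $r$ modes.

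\section{Illustration: two components}\label{sec:two}

Consider the mixture
\begin{equation}\label{eq:example}
p(y)=y^{-0.1}e^{-y}+3y^{0.1}e^{-y/1000},
\end{equation}
whose shapes are $0.9$ and $1.1$. We have
\[
y^{0.9}p'(y)=3(0.1-y/1000)e^{-y/1000}-(0.1+y)y^{-0.2}e^{-y}.
\]
Table \ref{tab:example} shows two successive upcrossings of $p'$, so $M(p)\ge3$.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrr}
\toprule
$y$ & $2^{-10}$ & $2^{-5}$ & $1$ & $2^5$ & $2^{10}$\\
\midrule
$y^{0.9}p'(y)$ & $-0.104$ & $0.045$ & $-0.108$ & $0.198$ & $-0.996$\\
\bottomrule
\end{tabular}
\caption{The scaled derivative of \eqref{eq:example}, rounded to three decimals.}
\label{tab:example}
\end{table}

\begin{proposition}
With no restriction on the shapes, the largest number of modes of a mixture of two Gamma densities is three.
\end{proposition}

\begin{proof}
Only the upper bound remains. Put $z_j=a_j/b_j$ and assume $z_1\le z_2$. Then
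\[
yp'(y)=\sum_{j=1}^2c_jb_j(z_j-y)y^{a_j}e^{-b_jy}.
\]
If $z_1=z_2$ or $z_2\le0$, there is at most one zero. Otherwise all zeros lie in $(\max\{z_1,0\},z_2)$, and they form a level set of
\[
L(y)=(a_1-a_2)\log y-(b_1-b_2)y+\log(y-z_1)-\log(z_2-y).
\]
The function $y(y-z_1)(z_2-y)L'(y)$ is a polynomial of degree at most three that does not vanish at $z_2$. By Rolle's theorem, $p'$ has at most four zeros, so $U(p')\le2$.
\end{proof}

\section{Discussions}\label{sec:disc}

We have shown that a Gamma mixture can have half as many modes again as it has components, and that the number of modes is at most linear in $g$ once the dispersions are bounded below. The upper bounds hold for all covariate values at once. The lower bounds are statements of existence: the modes constructed for Theorem \ref{thm:lower} are mostly very shallow, and we make no claim about detecting them in data.

Two problems are left open. Firstly, the last three rows of Table \ref{tab:bounds} determine the order of growth but not the constant, and we do not claim that $3/2$ is optimal. Secondly, we do not know whether a linear bound holds uniformly over all shapes. For a few components with very large non-integer shapes, Remark \ref{rem:wronskian} gives a better bound than Theorem \ref{thm:upper}.

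\appendix
\section{Proofs for Section \ref{sec:bounds}}\label{apx}

We use three classical zero counts; see \citet[Part V, Chapter 1]{PS}.
\begin{enumerate}[font=\bfseries,label=Z\arabic*.]
\item A nonzero real polynomial has at most as many positive zeros as its coefficients have sign changes.
\item Suppose that $T$ is not almost everywhere zero and has $r$ sign changes on $(0,\infty)$. If $\int_0^\infty T(s)e^{-sy}ds$ converges absolutely for all $y>0$, then it has at most $r$ zeros in $y>0$.
\item Let $\lambda_l$ be distinct real numbers and $P_l$ real polynomials of degree less than $d_l$, not all zero. Then $\sum_ls^{\lambda_l}P_l(\log s)$ has at most $\sum_ld_l-1$ positive zeros, counted with multiplicity.
\end{enumerate}

\subsection{Two counting lemmas}

The first lemma handles the components with integer shapes. It is a variant of Proposition 2.4 of \cite{Avendano}, numbered as in the arXiv version.

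\begin{lemma}\label{lem:integer}
Let $W(0),W(1),\dots$ be a finitely supported real sequence, and let
\[
B(z)=\sum_{m\ge0}W(m)z^m+\sum_{j=1}^{e}d_jz^{m_j}(1-z)^{n_j},\qquad 0<z<1,
\]
with $d_j>0$ and integers $m_j\ge1$, $n_j\ge0$. Then $U(B')\le U(W)+e$. If $W=0$ and $e\ge1$, then $U(B')\le e-1$.
\end{lemma}

\begin{proof}
For each $D\ge0$, the functions $E_{D,i}(z)=z^i(1-z)^{\max\{D-i,0\}}$, $i\ge0$, form a basis of the polynomials. Suppose a polynomial has coordinates $(v_i)$ in basis $D$, and put $v_{-1}=0$. Its coordinates in basis $D+1$ are $v_{i-1}+v_i$ for $i\le D+1$, and $v_i$ for $i>D+1$. Each nonzero new coordinate with index $i$ thus has the sign of an old coordinate with index $i-1$ or $i$. These old indices are weakly increasing in $i$, and distinct when the signs differ. Hence the change of basis does not increase $U$ of the coordinate sequence.

Start at $D=0$ with the derivative of the first sum. Its coordinates $(i+1)W(i+1)$ have at most $U(W)$ successive upcrossings. Increase $D$ step by step. When $D=m_j+n_j-1$, add the derivative of the $j$-th term of the second sum, which is
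\[
d_j\,(m_jE_{D,m_j-1}-n_jE_{D,m_j}).
\]
Consider a subsequence of the resulting coordinates with signs $-,+,\dots,-,+$. Its entries had the same signs before the addition, except possibly a positive entry at $m_j-1$ and a negative entry at $m_j$. If both occur, they are neighbors in the subsequence, and we delete both. If only one occurs, we delete its upcrossing. This shows that the addition increases $U$ by at most one. If the coordinates were all zero before the addition, then $U$ remains zero.

Once all terms are added and $D\ge\deg B'$, we have $B'(z)=(1-z)^D\sum_iv_i\,(z/(1-z))^i$. By \textbf{Z1}, $B'$ has at most as many sign changes as $(v_i)$. Its sign near $z=0$ is that of the first nonzero $v_i$. Therefore $U(B')\le U((v_i))$.
\end{proof}

The second lemma is the main step. For $\rho:\mathbb Z\to\mathbb R$, write
\[
(\mathcal C\rho)(m)=\sum_{i\le m}\frac{\rho(i)}{m-i+1}.
\]
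We consider a sequence that equals a different sum of this type on each of several intervals. The lemma says that, if the weights only increase from one interval to the next, each negative weight accounts for at most one upcrossing over all intervals together. The proof uses the classical representation of moments by lattice paths \citep{Flajolet}, and the principle that crossing paths must meet \citep{KM}.

\begin{lemma}\label{lem:arches}
Let $I_1,\dots,I_r$ be nonempty intervals of integers, bounded below, each lying strictly to the left of the next. Let $\mathcal N\subset\mathbb Z$ be finite, and let $\rho_1,\dots,\rho_r:\mathbb Z\to\mathbb R$ satisfy
\begin{enumerate}[label=(\roman*)]
\item $\rho_k(i)\ge0$ for $i\notin\mathcal N$;
\item $\rho_k(i)=0$ for $i>\min I_k$;
\item $\rho_{k'}(i)\ge\rho_k(i)$ for $k'>k$ and $i\le\max I_k$.
\end{enumerate}
Suppose that $W=\mathcal C\rho_k$ on $I_k$ for each $k$, with absolutely convergent series. Then any family of successive upcrossings of $W$, each lying within one of the intervals $I_k$, has at most $|\mathcal N|$ members.
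\end{lemma}

\begin{proof}
Fix a finite family of this kind. Setting all $\rho_k(i)$ to zero for $i<-L$ preserves (i)--(iii), and for large $L$ it preserves the given upcrossings. We may thus assume that the $\rho_k$ have finite support.

\emph{Step 1: extension to a half-plane.} Let $\psi_0=1,\psi_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, of the probability measure $|s|\,ds$ on $[-1,1]$. Since this measure is symmetric,
\[
s\psi_\ell(s)=\gamma_{\ell+1}\psi_{\ell+1}(s)+\gamma_\ell\psi_{\ell-1}(s),
\]
where $\gamma_\ell>0$ for $\ell\ge1$ and the last term is absent for $\ell=0$. For integers $t$ and $\ell\ge0$ with $t+\ell$ even, define
\[
u_k(t,\ell)=\sum_{i:\,2i\le t}\rho_k(i)\int_{-1}^1s^{t-2i}\psi_\ell(s)\,|s|\,ds.
\]
Since $\int_{-1}^1s^{2n}|s|\,ds=1/(n+1)$, we have $u_k(2m,0)=(\mathcal C\rho_k)(m)$. Applying the recurrence to the terms with $2i<t$, and orthogonality to a term with $2i=t$, gives
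\begin{equation}\label{eq:recurrence}
\begin{aligned}
u_k(t,\ell)&=\gamma_{\ell+1}u_k(t-1,\ell+1)+\gamma_\ell u_k(t-1,\ell-1),\qquad \ell\ge1,\\
u_k(2i,0)&=\gamma_1u_k(2i-1,1)+\rho_k(i).
\end{aligned}
\end{equation}
All $u_k$ vanish for sufficiently negative $t$. Induction on $t$, using (iii), shows that
\begin{equation}\label{eq:order}
u_{k'}(t,\ell)\ge u_k(t,\ell)\qquad\text{for }k'>k\text{ and }t\le2\max I_k.
\end{equation}

\emph{Step 2: arches.} An \emph{arch over} $[i,m]$ is a path from $(2i,0)$ to $(2m,0)$ with steps $(1,\pm1)$ that stays in $\ell\ge0$. A single point is allowed. Suppose that $u_k(2m,0)\ne0$. By \eqref{eq:recurrence}, we can move backwards through points where $u_k$ has this same sign until we reach a point $(2i,0)$ where $\rho_k(i)$ also has this sign. The process stops because $u_k$ vanishes for very negative $t$. We obtain an arch over $[i,m]$ on which $u_k$ has the constant, nonzero sign of $\rho_k(i)$.

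Two arches over $[i_1,m_1]$ and $[i_2,m_2]$ have a common point whenever
\begin{equation}\label{eq:cross}
i_1\le i_2\le m_1\le m_2.
\end{equation}
Indeed, for $2i_2\le t\le2m_1$, the height of the first minus the height of the second is even and changes by at most two per step. It is nonnegative at $t=2i_2$ and nonpositive at $t=2m_1$, so it vanishes somewhere.

\emph{Step 3: an injection into $\mathcal N$.} Let $(m,m')$ be one of the upcrossings, lying in $I_k$. By Step 2, choose an arch over $[i,m]$ on which $u_k<0$, with $\rho_k(i)<0$, and an arch over $[i',m']$ on which $u_k>0$, with $\rho_k(i')>0$. By (i) we have $i\in\mathcal N$, and we assign $i$ to this upcrossing. By (ii) we have $i'\le\min I_k\le m$. The two arches are disjoint, so \eqref{eq:cross} forces
\[
i'<i\le m<m'.
\]
Now take a later upcrossing of the family. It starts at some $\tilde m>m'$ in an interval $I_{k'}$ with $k'\ge k$. If it were also assigned $i$, there would be an arch over $[i,\tilde m]$ on which $u_{k'}<0$. Since $i'<i<m'<\tilde m$, this arch would meet the arch over $[i',m']$. On the latter, $u_{k'}\ge u_k>0$, by \eqref{eq:order} if $k'>k$ and trivially if $k'=k$. This is a contradiction, so the assignment is injective.
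\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

By \textbf{M2} we may assume that the rates are distinct. Number the components so that exactly the first $r$ have non-integer shapes, with $b_1<\dots<b_r$. Put $n_j=\lceil a_j\rceil\ge0$, so that $\lceil\kappa_j\rceil=n_j+1$.

\emph{Step 1: discretization.} For $j>r$, let $R_j(z)=(1-z)^{n_j}$. For $j\le r$, put $\vartheta_j=n_j-a_j\in(0,1)$ and
\[
R_j(z)=\frac{\sin\pi\vartheta_j}{\pi}\,(1-z)^{n_j}\int_0^1\frac{(1-t)^{-\vartheta_j}}{1-zt}\,dt,\qquad |z|<1.
\]
For $0<z<1$, the substitution $1-t=(1-z)s/z$ turns the integral into
\[
z^{\vartheta_j-1}(1-z)^{-\vartheta_j}\int_0^{z/(1-z)}\frac{s^{-\vartheta_j}}{1+s}\,ds.
\]
The last integral tends to $\pi/\sin\pi\vartheta_j$ as $z\uparrow1$. Hence $R_j(z)/(1-z)^{a_j}\to1$ for every $j$. For $\delta>0$, set $m_j=\lceil b_j/\delta\rceil$ and
\begin{equation}\label{eq:B}
B_\delta(z)=\sum_{j=1}^gc_j\delta^{-a_j}z^{m_j}R_j(z).
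\end{equation}
Then $B_\delta(1-\delta y)\to p(y)$ for each $y>0$ as $\delta\downarrow0$. By \textbf{M2} and \textbf{M3}, it suffices to prove the bound for $B_\delta$ on $(0,1)$ for all small $\delta$. If $r=0$, it follows from Lemma \ref{lem:integer} and \textbf{M1}. Assume now that $r\ge1$, and that $\delta$ is so small that $m_{j+1}>m_j+n_j$ for $j<r$.

\emph{Step 2: Taylor coefficients.} Let $W(m)$ be the coefficient of $z^m$ in the sum of the first $r$ terms of \eqref{eq:B}. For $v\ge n$, the coefficient of $z^v$ in $(1-z)^n/(1-zt)$ is $t^{v-n}(t-1)^n$. Therefore, for $j\le r$ and $m\ge m_j+n_j$, the $j$-th term contributes to $W(m)$ the amount
\begin{equation}\label{eq:coefficient}
A_j(-1)^{n_j}\int_0^1t^{m-m_j-n_j}(1-t)^{a_j}dt
=A_j\sum_{l\ge0}\frac{(-1)^{n_j+l}\binom{a_j}{l}}{m-m_j-n_j+l+1},
\end{equation}
where $A_j=c_j\delta^{-a_j}\sin(\pi\vartheta_j)/\pi>0$. Since $n_j-1<a_j<n_j$, the binomial coefficient is positive for $l\le n_j$ and has sign $(-1)^{l-n_j}$ for $l\ge n_j$. All terms with $l\ge n_j$ are thus positive. Monotone convergence justifies the termwise integration and shows that the series converges absolutely.

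The right side of \eqref{eq:coefficient} equals $(\mathcal C\sigma_j)(m)$, where
\[
\sigma_j(m_j+n_j-l)=A_j(-1)^{n_j+l}\binom{a_j}{l}\quad(l\ge0),\qquad \sigma_j(i)=0\quad(i>m_j+n_j).
\]
By the signs just found, $\sigma_j(i)>0$ for all $i\le m_j$. Moreover, $\sigma_j(i)<0$ exactly when $i-m_j$ is an odd number in $\{1,\dots,n_j\}$.

Let $\mathcal N$ be the set of points where some $\sigma_j$ is negative, so that $|\mathcal N|=\sum_{j\le r}\lceil n_j/2\rceil$. Put $\rho_k=\sigma_1+\dots+\sigma_k$ and
\[
I_k=\{m_k+n_k,\dots,m_{k+1}-1\}\quad(k<r),\qquad I_r=\{m:m\ge m_r+n_r\}.
\]
Terms with $j>k$ do not contribute to $W$ on $I_k$, so $W=\mathcal C\rho_k$ there. Conditions (i) and (ii) of Lemma \ref{lem:arches} hold by construction. Condition (iii) holds because $\sigma_j(i)>0$ for $j>k$ and $i<m_{k+1}$.

\emph{Step 3: counting.} Take any family of successive upcrossings of $W$. By Lemma \ref{lem:arches}, at most $|\mathcal N|$ of them have both points in the same $I_k$.

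It remains to count the others. As $W$ vanishes below $m_1$ and $W(m_1)>0$, every upcrossing starts above $m_1$. Any two consecutive integers in that range lie together in some $I_k$ or in some
\[
J_k=\{m_k-1,\dots,m_k+n_k\}.
\]
So, for each remaining upcrossing $(m,m')$, the interval $[m,m']$ contains two points of some $J_k$. These intervals are disjoint and $|J_k|=n_k+2$, so $J_k$ accounts for at most $\lfloor n_k/2\rfloor+1$ upcrossings. The first two points of $J_1$ cannot be used, so $J_1$ accounts for at most $\lfloor n_1/2\rfloor$. Altogether,
\[
U(W)\le\sum_{j=1}^r\big(\lceil n_j/2\rceil+\lfloor n_j/2\rfloor+1\big)-1=\sum_{j=1}^r\lceil\kappa_j\rceil-1.
\]

Finally, truncate the series $\sum_mW(m)z^m$, which does not increase $U(W)$, and apply Lemma \ref{lem:integer} with the other $g-r$ terms of \eqref{eq:B}. Letting the truncation point tend to infinity, \textbf{M1} and \textbf{M2} give
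\[
M(B_\delta)\le1+U(W)+(g-r)\le\sum_{j=1}^g\omega(\kappa_j).
\]
This proves Theorem \ref{thm:upper}.

\subsection{Proof of Theorem \ref{thm:band}}

Put $\alpha_j=\kappa_0-a_j\in[0,1]$. By \textbf{M2} we may assume that $0<\alpha_j<1$ for all $j$ and that $b_1<\dots<b_g$. Then
\[
p(y)=y^{\kappa_0+1}\int_0^\infty S(s)e^{-sy}ds,\qquad S(s)=\sum_{j=1}^g\frac{c_j}{\Gamma(\alpha_j+1)}(s-b_j)_+^{\alpha_j}.
\]
The function $S$ is locally absolutely continuous. Differentiation and integration by parts give
\[
p'(y)=y^{\kappa_0}\int_0^\infty T(s)e^{-sy}ds,\qquad T(s)=\kappa_0S(s)-sS'(s).
\]
The function $T$ vanishes below $b_1$. On each of the $g$ intervals $(b_1,b_2),\dots,(b_g,\infty)$ we have $S'>0$ and $S''<0$, and hence
\[
T'(s)=(\kappa_0-1)S'(s)-sS''(s)>0.
\]
So $T$ changes sign at most once within each interval, and at most $2g-1$ times in all. By \textbf{Z2}, $p'$ has at most $2g-1$ zeros. Since $p'(y)<0$ for large $y$, it has at least $2U(p')$ zeros. Therefore $U(p')\le g-1$, and \textbf{M1} proves Theorem \ref{thm:band}.

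\subsection{Proof of Theorem \ref{thm:lower}}

The construction starts from the identity
\begin{equation}\label{eq:identity}
e^{-y}+\int_0^1ye^{-ty}\,dt=1.
\end{equation}
Replacing the integral by a Gauss--Legendre rule gives an Erlang mixture that is very flat at the origin. Perturbing its weights and rates adds polynomial terms, and perturbing its shapes adds logarithmic terms. The latter produce the excess of modes.

\begin{lemma}\label{lem:flat}
For each integer $m\ge0$ there is $\gamma>0$ with the following property. Let $P$ and $Q$ be real polynomials with $\deg P<2m$ and $\deg Q<m$, both zero if $m=0$, and put
\begin{equation}\label{eq:G}
G(s)=s\big(P(s)+Q(s)\log s-\gamma s^{2m}\big).
\end{equation}
For all small $\delta>0$ there are $c_i,b_i>0$ and $\epsilon_i=O(\delta^{m+1})$ such that
\[
p_\delta(y)=e^{-y}+y\sum_{i=1}^mc_i(y/\delta)^{\epsilon_i}e^{-b_iy}
\]
satisfies, for each fixed $s>0$,
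\begin{equation}\label{eq:limit}
p_\delta(\delta s)=1+\delta^{2m+1}\big(G(s)+O(\delta)\big).
\end{equation}
If $m\ge2$ and $\deg Q=m-1$, then for all small $\delta$ at least one $\epsilon_i$ is negative.
\end{lemma}

\begin{proof}
For $m=0$ take $\gamma=1$. For $m\ge1$, let $\xi_i\in(0,1)$ and $w_i>0$ be the nodes and weights of the $m$-point Gauss--Legendre rule on $[0,1]$. The rule is exact for polynomials of degree less than $2m$. Write
\[
E(y)=\sum_{i=1}^mc_ie^{-b_iy}-\int_0^1e^{-ty}dt,\qquad C(y)=\sum_{i=1}^mc_i\epsilon_ie^{-b_iy}.
\]
At $(c_i,b_i)=(w_i,\xi_i)$, exactness gives $E(y)=-\gamma y^{2m}+O(y^{2m+1})$, where
\[
\gamma=\frac1{(2m)!}\int_0^1\prod_{i=1}^m(t-\xi_i)^2dt>0.
\]
At this point the map $(c_i,b_i)_i\mapsto(\sum_ic_ib_i^l)_{0\le l<2m}$ has a nonzero Jacobian determinant, namely $\prod_iw_i$ times a confluent Vandermonde determinant. The coefficients of $\delta^{2m}P(y/\delta)$ are $O(\delta)$. By the inverse function theorem, we can choose $c_i=w_i+O(\delta)$ and $b_i=\xi_i+O(\delta)$ so that this polynomial is the Taylor polynomial of $E$ of degree $2m-1$. Then
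\[
E(\delta s)=\delta^{2m}\big(P(s)-\gamma s^{2m}+O(\delta)\big).
\]

Next choose the $\epsilon_i$ so that the Taylor polynomial of $C$ of degree $m-1$ is $\delta^{2m}Q(y/\delta)$. This is a Vandermonde system for the $c_i\epsilon_i$, with bounded inverse and right side $O(\delta^{m+1})$. Hence $\epsilon_i=O(\delta^{m+1})$, and
\[
C(\delta s)=\delta^{2m}Q(s)+O(\delta^{m+1}\delta^m).
\]
Since $s^{\epsilon_i}=1+\epsilon_i\log s+O(\delta^{2m+2})$, Equation \eqref{eq:identity} gives
\[
p_\delta(\delta s)=1+\delta s\big(E(\delta s)+C(\delta s)\log s+O(\delta^{2m+2})\big),
\]
which proves \eqref{eq:limit}.

For the last statement, suppose that all $\epsilon_i\ge0$. As $0<b_i<1$, we would have $|C^{(m-1)}(0)|\le C(0)$. The left side is a positive constant times $\delta^{m+1}$, and the right side is $O(\delta^{2m})$. For $m\ge2$ and small $\delta$ this is impossible.
\end{proof}

\emph{Parts (a) and (b).} Let $m=g-1\ge1$, and consider the space
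\[
\mathcal V=\operatorname{span}\big(\{s^l:0\le l\le2m\}\cup\{s^l\log s:0\le l<m\}\big)
\]
of dimension $3m+1$. Choose a nonzero $\Lambda\in\mathcal V$ that vanishes at $1,2,\dots,3m$. By \textbf{Z3}, these zeros are simple and there are no others. The coefficients of $s^{2m}$ and $s^{m-1}\log s$ are nonzero, since otherwise \textbf{Z3} would allow only $3m-1$ zeros. Scale $\Lambda$ so that its coefficient of $s^{2m}$ is $-(2m+1)\gamma$. Then $\Lambda=G'$ for a function $G$ of the form \eqref{eq:G} with $\deg Q=m-1$.

The function $G$ has $3m+1$ intervals of strict monotonicity, with alternating directions, and it decreases on the last one. Pick two points in each interval. By \eqref{eq:limit} and the mean value theorem, for small $\delta$ the derivative $p_\delta'$ takes $3m+1$ alternating signs at increasing arguments, ending with a negative sign.

If $m$ is odd, the first of these signs is positive. If $m$ is even, it is negative. In that case $m\ge2$, so some $\epsilon_i$ is negative and $p_\delta'(y)\to+\infty$ as $y\downarrow0$. This supplies an additional positive sign in front. In both cases $p_\delta'$ shows the pattern $+,-$ at least
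\[
\lceil(3m+1)/2\rceil=\lceil3g/2\rceil-1
\]
times in succession.

Fix such a $\delta$ with all $|\epsilon_i|<\eta$, and replace the term $e^{-y}$ of $p_\delta$ by $y^{\epsilon}e^{-y}$. For small $|\epsilon|$, these finitely many signs of the derivative are unchanged. Taking $\epsilon>0$ proves (a). If $\epsilon<0$, the derivative also tends to $-\infty$ as $y\downarrow0$. It then has at least $\lceil3g/2\rceil-1$ successive upcrossings, and \textbf{M1} proves (b).

\medskip
\emph{Part (c).} Let $m=g-2\ge0$, and define $\mathcal V$ as above. In the space $\mathcal V+\operatorname{span}\{1/s\}$, of dimension $3m+2$, choose a nonzero $\Lambda$ that vanishes at $1,\dots,3m+1$. As before, these are its only zeros, they are simple, and the coefficient of $s^{2m}$ is nonzero. After scaling, $\Lambda$ is the derivative of $G(s)+q\log s$, with $q\in\mathbb R$ and $G$ of the form \eqref{eq:G}. Take $p_\delta$ from Lemma \ref{lem:flat}, and set
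\[
\epsilon=\delta^{m+3/4},\qquad \epsilon'=\epsilon+q\delta^{2m+1},\qquad
\tilde p_b(y)=(y/\delta)^{-\epsilon}p_\delta(y)+(y/\delta)^{\epsilon'}e^{-by}.
\]
For $b>0$ this is a Gamma mixture with $g$ components, whose shapes are $1-\epsilon$, $1+\epsilon'$ and $2-\epsilon+\epsilon_i$. Since $\epsilon_i=o(\epsilon)$ and $\epsilon'/\epsilon\to1$, they lie in the required intervals for small $\delta$.

First take $b=0$. For fixed $s>0$,
\[
s^{-\epsilon}+s^{\epsilon'}=2+q\delta^{2m+1}\log s+O(\epsilon^2),\qquad \epsilon^2=o(\delta^{2m+1}).
\]
Together with \eqref{eq:limit}, this gives
\[
\tilde p_0(\delta s)=2+\delta^{2m+1}\big(G(s)+q\log s+o(1)\big).
\]
For small $\delta$, the derivative $\tilde p_0'$ therefore takes $3m+2$ alternating signs at increasing arguments, ending with a negative sign. Fix such a $\delta$. The derivative is positive for large $y$, because the first term decays exponentially and $\epsilon'>0$. It tends to $-\infty$ as $y\downarrow0$. Hence $U(\tilde p_0')\ge\lceil(3m+3)/2\rceil$.

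The finitely many signs involved persist for small $b>0$. By \textbf{M1},
\[
M(\tilde p_b)\ge\lceil(3m+5)/2\rceil=\lfloor3g/2\rfloor.
\]
This completes the proof of Theorem \ref{thm:lower}.

\end{document}
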